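# LOSS AND RETURN OF POSITIVE DEFINITENESS IN BANDED SAMPLE AUTOCOVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask which band parameters $l$ make the banded sample autocovariance matrix of a stationary series of length $n$ positive definite. For a wide class of nonlinear processes with more than two moments, they lie in two windows, one at each end of $\{0,\ldots,n-1\}$, and both windows have width of order $n/\log n$. Positive definiteness is lost at $l\sim\kappa n/\log n$, where $\kappa\approx0.44$ is an explicit constant that does not depend on the process. It returns when $n-l$ falls below a small multiple of $n/\log n$, even though the smallest eigenvalue of the unbanded matrix tends to zero. The return follows from a relative perturbation inequality involving local geometric means of the periodogram. The results are applied to band selection. The exact constant at the second transition remains open.

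*Key words and phrases:* Banding, large deviations, periodogram, physical dependence measure, positive definiteness, Toeplitz matrix.

## 1. Introduction

Banding the sample autocovariance matrix of a single realization was studied by Wu and Pourahmadi (2009). Let $X_1,\ldots,X_n$ be observations of a mean-zero stationary process with autocovariances $\gamma_k$. Their estimate of $\Sigma_n=(\gamma_{s-t})_{1\le s,t\le n}$ is

$$\hat\Sigma_{n,l}=(\hat\gamma_{s-t}\mathbf 1_{|s-t|\le l})_{1\le s,t\le n},\qquad \hat\gamma_k=\frac1n\sum_{t=1}^{n-|k|}X_tX_{t+|k|}.\tag{1.1}$$

Unless all the data vanish, it is positive definite for $l=0$, and also for $l=n-1$, when it is the unbanded matrix $\hat\Sigma_n$. In between it need not be. Under $\alpha\in(2,4]$ moments, Wu and Pourahmadi proved positive definiteness with probability tending to one if $l\to\infty$ and $l=o(n^{1-2/\alpha})$. They also suggested lowering $l$ one step at a time until the matrix becomes positive definite. This leads us to ask for the shape of the whole random set

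$$\mathcal K_n=\{0\le l<n:\ \hat\Sigma_{n,l}\text{ is positive definite}\}.$$

Later work gives information on $\mathcal K_n$ through consistency in operator norm. The bounds of Xiao and Wu (2012) cover $l=O(n^{\gamma})$, $\gamma<1$, for nonlinear processes with more than four moments, and those of Cai, Ren and Zhou (2013) reach $l=o(n/\log n)$ for Gaussian data. McMurry and Politis (2010) repair negative eigenvalues after tapering. For $l$ proportional to $n$, Basak, Bose and Sen (2014) prove that a limiting spectral distribution exists for linear processes. We know of no earlier result that locates the end of the positive definite range or treats its return near $l=n$.

We show that, with probability tending to one, $\mathcal K_n$ contains every $l$ from a fixed $l_0$ up to $(\kappa-\epsilon)n/\log n$, contains no $l$ between $(\kappa+\epsilon)n/\log n$ and $n-900n/\log n$, and contains every $l\ge n-cn/\log n$. Here $c>0$ is an absolute constant and

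$$\kappa=\max_{0<\lambda<\lambda_0}\frac1\pi\int_0^\infty\log\Big(1+\lambda\frac{\sin x}{x}\Big)dx,\qquad \lambda_0^{-1}=-\min_x\frac{\sin x}{x}.\tag{1.2}$$

Numerical quadrature gives $\kappa\approx0.44$.

The two transitions have different causes. The first is a large deviation effect of the kind found by Erdős and Rényi (1970). Extrapolating the Gumbel law for maximal deviations of spectral density estimates (Liu and Wu (2010)) would give the wrong constant, $1/4$. The second cannot be read off from a spectral gap, since the smallest eigenvalue of $\hat\Sigma_n$ tends to zero; see Corollary 1, and Onatski and Kargin (2024) for related Gaussian matrices. We show instead that the outermost diagonals need only be small compared with local geometric means of the periodogram. These stay bounded below even though the periodogram does not.

Section 2 gives the assumptions and a reduction to white noise, and then treats narrow, intermediate and wide bands in turn. Section 3 assembles the description of $\mathcal K_n$ and applies it to band selection.

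## 2. Main Results

Let $\varepsilon_t$, $t\in\mathbb Z$, be iid and let

$$X_t=g(\ldots,\varepsilon_{t-1},\varepsilon_t),\qquad \mathrm E\,X_t=0.\tag{2.1}$$

Write $\|Z\|_r=(\mathrm E|Z|^r)^{1/r}$. The physical dependence measure of Wu (2005) is $\delta_2(j)=\|X_j-X_j'\|_2$, where $X_j'$ is obtained from $X_j$ by replacing $\varepsilon_0$ with an independent copy. Let $h(\theta)=\sum_k\gamma_ke^{ik\theta}$, which is $2\pi$ times the spectral density. We assume throughout that, for some $\alpha>2$ and $\beta>0$,

$$\|X_0\|_\alpha<\infty,\qquad \sum_{j\ge k}\delta_2(j)=O(k^{-\beta}),\qquad \min_\theta h(\theta)>0.\tag{2.2}$$

We may take $\alpha\le4$ and $\beta<1$. Since $|\gamma_k|\le\sum_j\delta_2(j)\delta_2(j+|k|)$, the function $h$ is continuous and

$$\sum_k\min(1,|k|/N)\,|\gamma_k|=O(N^{-\beta}).\tag{2.3}$$

**Example 1.** The first two conditions in (2.2) hold for a centered Lipschitz function of $\sum_{j\ge0}a_j\varepsilon_{t-j}$ if $\|\varepsilon_0\|_\alpha<\infty$ and $a_j=O(j^{-1-\beta})$. They also hold for the contracting nonlinear autoregressions in Example 2 of Wu and Pourahmadi (2009) with $\alpha>2$. The innovations may be discrete.

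Let $\rho(A)$ and $|A|_F$ denote the operator and Frobenius norms, and put $\hat h_l(\theta)=\sum_{|k|\le l}\hat\gamma_ke^{ik\theta}$. We study

$$\mu_{n,l}=\min_{0\ne q\in\mathbb C^n}\frac{q^*\hat\Sigma_{n,l}\,q}{q^*\Sigma_n\,q}\ \ge\ \min_\theta\frac{\hat h_l(\theta)}{h(\theta)}.\tag{2.4}$$

The inequality holds because the two forms are integrals of $\hat h_l$ and $h$ against the same nonnegative function. Clearly $l\in\mathcal K_n$ if and only if $\mu_{n,l}>0$.

For $x\in\mathbb C^n$, extended by zeros, define

$$P_x(\omega)=\frac1{\sqrt n}\sum_tx_te^{i(t-1)\omega},\qquad \hat\gamma_k(x)=\frac1n\sum_t\bar x_tx_{t+k},\qquad x^\theta=(x_te^{i(t-1)\theta})_t.$$

Then $|P_x(\omega)|^2=\sum_k\hat\gamma_k(x)e^{ik\omega}$ and $\hat\gamma_k(x^\theta)=\hat\gamma_k(x)e^{ik\theta}$. For a finitely supported sequence $w=(w_k)_{k\in\mathbb Z}$, let

$$S_w(x)=\sum_kw_k\hat\gamma_k(x),\qquad V(w)=\sum_k|w_{k+1}-w_k|,\qquad \Delta_w(\theta)=\frac{\sum_k(w_k-w_0)\gamma_ke^{ik\theta}}{h(\theta)}.$$

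We write $X=(X_1,\ldots,X_n)'$. A *real white noise* $G\in\mathbb R^n$ has iid $N(0,1)$ entries. A *complex white noise* $W\in\mathbb C^n$ has iid circular Gaussian entries with $\mathrm E|W_t|^2=1$.

The abbreviation *whp* means "with probability tending to one", and the quantifiers that follow it are inside the event. Numbered constants $C_0,c_0,\ldots$ are absolute. The constants $C$ and $\eta>0$ may depend on the process and on fixed parameters, and may change from line to line. We always take $n$ large.

### 2.1. Reduction to white noise

Fix $0<\tau<1/4$. A set of frequencies is *separated* if $2\theta$ and $\theta\pm\theta'$ are at distance at least $n^{\tau-1}$ from $2\pi\mathbb Z$ for every member $\theta$ and every other member $\theta'$. The next lemma uses finite dependence approximation, truncation and blocking, as in Lin and Liu (2009) and Xiao and Wu (2012).

**Lemma 1.** *There are $\eta>0$ and a random vector $Y\in\mathbb R^n$ with the following properties.*

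(i) *Whp, for all $\theta$ and $w$,*

$$|P_X(\theta)|\le\log n,\qquad |P_X(\theta)-P_Y(\theta)|\le n^{-\eta},\qquad |S_w(X^\theta)-S_w(Y^\theta)|\le n^{-\eta}V(w).$$

(ii) *Put $U=Y^\theta/\sqrt{h(\theta)}$. Say that $Z$ matches $Y$ at $\theta$ if, outside an event of probability $n^{-10}$, for all $|\omega|\le(\log n)^2/n$ and all $w$,*

$$|P_U(\omega)-P_Z(\omega)|\le n^{-\eta},\qquad |S_w(U)-S_w(Z)-\Delta_w(\theta)|\le n^{-\eta}V(w).$$

*For every $\theta$ there is a real white noise $G$ such that $G^\theta$ matches $Y$ at $\theta$. For every separated set of one or two frequencies, there are independent complex white noises that match $Y$ at these frequencies. The noises are defined on an extension of the probability space that may depend on the frequencies.*

**Proof.** (i) Martingale differences $d_t$ in $\ell^r$, $r\ge2$, satisfy $\mathrm E|\sum d_t|_{\ell^r}^2\le(r-1)\sum\mathrm E|d_t|_{\ell^r}^2$ (Pinelis (1994)). By Bernstein's inequality for derivatives, $\sup|P_x|$ is at most twice the maximum over $8n$ equally spaced points. Taking $r=\log n$, we obtain for real martingale differences $D_t$, in either direction of time,

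$$\mathrm E\sup_\theta\Big|\sum_{t=1}^nD_te^{it\theta}\Big|^2\le C\log n\sum_{t=1}^n\mathrm E D_t^2.\tag{2.5}$$

Now $X_t=\sum_{j\ge0}D_{t,j}$, where

$$D_{t,j}=\mathrm E(X_t\mid\varepsilon_{t-j},\ldots,\varepsilon_t)-\mathrm E(X_t\mid\varepsilon_{t-j+1},\ldots,\varepsilon_t).$$

For fixed $j$ these are reversed martingale differences in $t$, and $\|D_{t,j}\|_2\le\delta_2(j)$.

Let $M=\lfloor n^{\tau/2}\rfloor$, $K=M^{1/16}$ and $d=\lfloor K^{(\alpha-2)/4}\rfloor$, so that $d^2\le K$. Cut $\{1,\ldots,n\}$ into *segments* of length $d^2$, the last possibly shorter. Group consecutive segments into *blocks* $B_1,\ldots,B_M$ with lengths between $n/(2M)$ and $2n/M$. Let $\chi_t=0$ at the first $d$ places of each segment and $\chi_t=1$ elsewhere. Put $\tilde X_t=\sum_{j\le d}D_{t,j}$, let $\check X_t$ be $\tilde X_t\mathbf 1_{|\tilde X_t|\le K}$ minus its mean, and set $Y_t=\chi_t\check X_t$. The segments of $Y$ are independent and centered, and $|Y_t|\le2K$.

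Write

$$X_t-Y_t=(1-\chi_t)X_t+\chi_t(X_t-\tilde X_t)+\chi_t(\tilde X_t-\check X_t).$$

The variable $\tilde X_t-\check X_t$ depends on $d+1$ consecutive innovations, and its $\mathcal L^2$ norm is $O(K^{1-\alpha/2})=O(d^{-2})$. It therefore splits as above into $d+1$ reversed martingale differences of norm $O(d^{-2})$. By (2.5), for any union $B$ of blocks,

$$\Big\|\sup_\theta\Big|\sum_{t\in B}(X_t-Y_t)e^{it\theta}\Big|\Big\|_2\le C\sqrt{|B|\log n}\,(d^{-1/2}+d^{-\beta})\le|B|^{1/2}n^{-\eta}.\tag{2.6}$$

Similarly $\|\sup|P_X|\|_2\le C\sqrt{\log n}$.

Let $T_j(x)=\sum_{k\le j}\hat\gamma_k(x)$, $|j|<n$. Since the Lebesgue constants are $O(\log n)$,

$$\mathrm E\sup_{j,\theta}|T_j(X^\theta)-T_j(Y^\theta)|\le C\log n\ \mathrm E\sup\big||P_X|^2-|P_Y|^2\big|\le n^{-\eta}.\tag{2.7}$$

Summation by parts gives $|S_w(x)-S_w(y)|\le V(w)\max_j|T_j(x)-T_j(y)|$. So (i) follows from Markov's inequality.

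(ii) Let $Z$ have the law of the proposed Gaussian vector. Put $u_a=|B_a|^{-1/2}\sum_{t\in B_a}U_t$, and define $v_a$ in the same way from $Z$. We view these as vectors in $\mathbb R^2$, or in $\mathbb R^4$ when two frequencies are treated together. By (2.3), for a block $B$,

$$\mathrm E\sum_{s,t\in B}X_sX_te^{is\omega+it\omega'}=h(\omega')\sum_{s\in B}e^{is(\omega+\omega')}+O(|B|^{1-\beta}).$$

For separated frequencies and $\omega,\omega'\in\{\pm\theta,\pm\theta'\}$, the geometric sum is $O(n^{1-\tau})=O(|B|n^{-\tau/2})$ unless $\omega'=-\omega$. With (2.6), this shows that the covariance matrices of $u_a$ and $v_a$ differ by $O(n^{-\eta})$, in both the real and the complex case.

We use Theorem 1.1 of Zaitsev (1987), combined with the theorem of Strassen (1965), in the following form. Let $u$ be a sum of independent centered vectors of fixed dimension, each of norm at most $b$. For every $x>0$, $u$ can be coupled with a centered Gaussian vector $v$ of the same covariance so that $\mathrm P(|u-v|>x)\le Ce^{-x/(Cb)}$.

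The segments give such a representation of $u_a$ with $b=n^{-1/4}$, and $|u_a|\le n$. Take $x=n^{-1/8}$, and correct the covariance using $\rho(A^{1/2}-B^{1/2})\le\rho(A-B)^{1/2}$. This yields a coupling with

$$\|u_a-v_a\|_r=O(n^{-\eta})\quad\text{for every fixed }r,\tag{2.8}$$

where $\eta$ does not depend on $r$. Do this independently in each block, and complete $Z$ by sampling from its conditional law given the $v_a$.

For independent pairs $(x_a,y_a)$ of centered random vectors, matrices $A_{ab}$ and $r\ge2$,

$$\Big\|\sum_{a,b}\big(x_a^*A_{ab}y_b-\mathrm E\,x_a^*A_{ab}y_b\big)\Big\|_r\le C\Big(\sum_{a,b}|A_{ab}|_F^2\Big)^{1/2}\max_a\|x_a\|_{2r}\max_b\|y_b\|_{2r}.\tag{2.9}$$

This follows from Burkholder's inequality in Hilbert space, applied once to the diagonal terms and twice to each of the sums over $a<b$ and $a>b$.

We have $T_j(x)=n^{-1}\sum_{t-s\le j}\bar x_sx_t$, and $\mathbf 1_{t-s\le j}$ is constant on all but $O(M)$ of the rectangles $B_a\times B_b$. The exceptional rectangles contain $O(n^2/M)$ entries. By (2.9) applied to segments, their centered contribution to $T_j(U)$ has $\mathcal L^r$ norm $O(d^2K^2M^{-1/2})=O(M^{-5/16})$. For $Z$ it is $O(M^{-1/2})$.

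The other rectangles contribute $\sum A_{ab}\bar u_au_b$ and $\sum A_{ab}\bar v_av_b$ respectively, with scalars $|A_{ab}|\le2/M$. By (2.8) and (2.9), the centered difference has norm $O(n^{-\eta})$. Thus $T_j(U)-T_j(Z)$ is within $O(n^{-\eta})$ of its mean in every $\mathcal L^r$.

Treating complete blocks by (2.8) and the incomplete block by segments, we also get

$$\Big\|n^{-1/2}\sum_{t\le j}(U_t-Z_t)\Big\|_r=O(n^{-\eta}+dKM^{-1/2}).$$

Apply Markov's inequality with $r$ large, take a union over $j$, and sum by parts. It remains to note that $\mathrm E\,S_w(U)-\mathrm E\,S_w(Z)=\Delta_w(\theta)+O(n^{-\eta})V(w)$, by (2.3) and (2.7). ∎

**Lemma 2.** *Whp, for all $\theta$ and all $0\le j\le l<n$, with $u=l-j+1$,*

$$\Big|\sum_{k=j}^l(\hat\gamma_k-\gamma_k)e^{ik\theta}\Big|\le h(\theta)\Big\{C_0\frac{\sqrt{u(n-j)\log n}+u\log n}{n}+n^{-\eta}\Big\}.$$

**Proof.** If $w$ is the indicator of $[j,l]$, then $S_w(G^\theta)=G'AG$, where $|A|_F\le\sqrt{u(n-j)}/n$ and $\rho(A)\le u/n$. By the Hanson–Wright inequality (Rudelson and Vershynin (2013)), $|G'AG-\operatorname{tr}A|$ is at most an absolute multiple of $|A|_F\sqrt{\log n}+\rho(A)\log n$, except with probability $n^{-10}$. Lemma 1 and a union bound give the claim on a grid of $n^3$ frequencies. The derivative of the sum in $\theta$ is $O_p(n^2)$, and $h$ is positive and continuous, so the claim extends to all $\theta$. ∎

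Lemma 2 allows two discretizations. First, whp,

$$\max_\theta|\hat h_l(\theta)-\hat h_{l'}(\theta)|+|\mu_{n,l}-\mu_{n,l'}|=o(1)\quad\text{uniformly for }\ |l-l'|\le\frac n{(\log n)^2}\le\min(l,l').\tag{2.10}$$

Hence it suffices to consider a *net* of $O((\log n)^2)$ band parameters. Second, $\max_{l,\theta}|\hat h_l(\theta)|=O(\log n)$ whp. By Bernstein's inequality, $\hat h_l$ then changes by $o(1)$ between neighboring points of a grid of $O(n(\log n)^2)$ frequencies.

Upper bounds on $\mu_{n,l}$ come from moving one test vector through many nearly independent frequencies, a device also used by Onatski and Kargin (2024).

**Lemma 3.** *Fix $0<\sigma<1$ and consider $O((\log n)^2)$ values of $l\ge\sqrt n$. For each, let $q\in\mathbb R^n$ have $|q|^2=n$, and put $w_k=\hat\gamma_k(q)\mathbf 1_{|k|\le l}$. Suppose that $V(w)\le4$, that $|w_k-1|\le\min(1,|k|/\sqrt n)$, and that*

$$\mathrm P(S_w(W)\le x_l)\ge n^{-\sigma}\quad\text{for some }|x_l|\le\log n.$$

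*Then whp $\mu_{n,l}\le x_l+o(1)$, uniformly over these $l$.*

**Proof.** By (2.3), $\Delta_w(\theta)=O(n^{-\beta/2})$, and

$$n^{-1}(q^\theta)^*\hat\Sigma_{n,l}\,q^\theta=S_w(X^\theta),\qquad n^{-1}(q^\theta)^*\Sigma_n\,q^\theta=h(\theta)+O(n^{-\beta/2}).$$

By Lemma 1(i), it suffices to find $\theta$ with $R_\theta:=S_w(Y^\theta)/h(\theta)\le x_l+o(1)$.

Take $\tau<\min\{1/4,(1-\sigma)/2\}$ and a separated set $\Theta\subset[1,2]$ with $|\Theta|\ge n^{1-\tau}/2$. By Lemma 1(ii), each pair $(R_\theta,R_{\theta'})$ is within $e_n=n^{-\eta}$ of two independent copies of $S_w(W)$, except with probability $2n^{-10}$.

Let $F$ be the distribution function of $S_w(W)$. As $\log F$ increases by at most $\log n$ on $[x_l,\infty)$, the pigeonhole principle gives $y\in[x_l+e_n,\,x_l+\sqrt{e_n}]$ with

$$F(y+e_n)\le F(y-e_n)\{1+O(\sqrt{e_n}\log n)\}.$$

The number $N$ of $\theta\in\Theta$ with $R_\theta\le y$ satisfies

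$$\mathrm EN\ge|\Theta|\{F(y-e_n)-2n^{-10}\},\qquad \mathrm EN(N-1)\le|\Theta|^2\{F(y+e_n)^2+2n^{-10}\}.$$

Chebyshev's inequality gives $\mathrm P(N=0)=O(n^{-\tau}+\sqrt{e_n}\log n)$. The sum of these probabilities over the values of $l$ tends to zero. ∎

### 2.2. Narrow bands

Write $\operatorname{sinc}x=\sin x/x$. For $0\le\lambda<\lambda_0$ and $a\ge0$, let

$$\Lambda(\lambda)=\lambda+\frac1\pi\int_{\mathbb R}\{\log(1+\lambda\operatorname{sinc}x)-\lambda\operatorname{sinc}x\}\,dx,\qquad \psi(a)=\sup_{0<\lambda<\lambda_0}\frac{\Lambda(\lambda)-2a}{\lambda}.$$

Then $\kappa=\frac12\max\Lambda$. The function $\Lambda$ is bounded and strictly concave. Its derivative falls from $1$ to $-\infty$, because $1+\lambda_0\operatorname{sinc}x$ has a double zero. So for $a>0$ there is a unique $\lambda_a$ with

$$\Lambda(\lambda_a)-\lambda_a\Lambda'(\lambda_a)=2a,\quad\text{and then}\quad\psi(a)=\Lambda'(\lambda_a).\tag{2.11}$$

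Thus $\psi$ is continuous and strictly decreasing, with $\psi(0)=1$ and $\psi(\kappa)=0$. Logarithmic integrals of this type are familiar from large deviations of Gaussian quadratic forms; see Bryc and Dembo (1997).

**Theorem 1.** *Assume (2.1) and (2.2). For every $A>0$ and every sequence $l_n\to\infty$ with $l_n\le An/\log n$,*

$$\max_{l_n\le l\le An/\log n}\Big|\mu_{n,l}-\psi\Big(\frac{l\log n}{n}\Big)\Big|\to0\quad\text{in probability}.$$

**Proof.** Let $0<a_0\le1$. By Lemma 2, whp $|\mu_{n,l}-1|\le C\sqrt{a_0}+o(1)$ for $l_n\le l\le a_0n/\log n$. As $a_0$ is arbitrary, it suffices to treat $a_0\le l\log n/n\le A$.

First take a sequence with $l\log n/n\to a\in[a_0,A]$. Put $N=n/(2l+1)\sim\log n/(2a)$ and $H=(2l+1)^{-1}(\mathbf 1_{|s-t|\le l})_{s,t\le n}$. We claim that, for fixed $0<\lambda<\lambda_0$,

$$\log\det(\mathrm I_n+\lambda H)=N\{\Lambda(\lambda)+o(1)\}.\tag{2.12}$$

Let $H^\circ$ be the circulant matrix obtained by measuring $|s-t|$ modulo $n$. Its eigenvalues are

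$$\frac{\sin(\pi j/N)}{(2l+1)\sin(\pi j/n)},\qquad -n/2<j\le n/2.$$

They are bounded in modulus by $\min(1,N/|j|)$, and equal $\operatorname{sinc}(\pi j/N)+o(1)$ when $j=O(N)$. The spectra of $H$ and $H^\circ$ lie in the range of the normalized Dirichlet kernel, whose minimum tends to $-1/\lambda_0$. On that range, $\phi(y)=\log(1+\lambda y)-\lambda y$ satisfies $|\phi'(y)|\le C|y|$.

We have $|H-H^\circ|_F\le1$ and $|H|_F^2\le|H^\circ|_F^2=N$. So the Hoffman–Wielandt inequality and convergence of Riemann sums give

$$\operatorname{tr}\phi(H)=\operatorname{tr}\phi(H^\circ)+O(\sqrt N)=\frac N\pi\int_{\mathbb R}\phi(\operatorname{sinc}x)\,dx+o(N).$$

Since $\operatorname{tr}H=N$, this proves (2.12). The same argument applies to $\tilde H=((1-|s-t|/n)H_{st})$, which has trace $N$ and satisfies $|\tilde H-H|_F^2\le1/N$.

*Lower bound.* Let $Q(x)=x^*Hx/N$, so that $\hat h_l(\theta)=Q(X^\theta)$. Since $\mathrm E\,e^{-\lambda NQ(W)}=\det(\mathrm I_n+\lambda H)^{-1}$, Chernoff's bound at $\lambda_a$ gives, for $\epsilon>0$,

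$$\mathrm P(Q(W)\le\psi(a)-\epsilon)\le n^{-1-\epsilon\lambda_a/(2a)+o(1)}.\tag{2.13}$$

For real noise, let $H_\theta=(H_{st}e^{i(t-s)\theta})$, which is unitarily equivalent to $H$. By concavity of $\log\det$,

$$\mathrm E\,e^{-\lambda NQ(G^\theta)/2}=\det\{\mathrm I_n+\lambda(H_\theta+H_{-\theta})/2\}^{-1/2}\le\det(\mathrm I_n+\lambda H)^{-1/2}.$$

Hence $\mathrm P(Q(G^\theta)\le\psi(a)-\epsilon)\le n^{-1/2}$ for every $\theta$. By compactness of $[a_0,A]$, both bounds hold uniformly in $l$ with $a=l\log n/n$, and the right side of (2.13) can be replaced by $n^{-1-\eta}$.

Apply Lemma 1 with $\tau=1/5$ to the net of band parameters and the grid of frequencies described after Lemma 2. Use (2.13) when $\{\theta\}$ is separated, and the real bound at the $O(n^{1/5}(\log n)^2)$ other frequencies. A union bound and (2.4) show that whp $\mu_{n,l}\ge\psi(l\log n/n)-2\epsilon$ throughout the range.

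*Upper bound.* Take $q=(1,\ldots,1)'$ in Lemma 3, so that $S_w(W)=W^*\tilde HW/N$. Tilt the law of $W$ by $e^{-\lambda NS_w(W)}$. Chernoff's bound and (2.12), used at nearby values of $\lambda$, show that $S_w(W)\to\Lambda'(\lambda)$ in probability under the tilted law. Undoing the tilt,

$$\mathrm P(S_w(W)\le\Lambda'(\lambda)+\epsilon/2)\ge\exp\big[-N\{\Lambda(\lambda)-\lambda\Lambda'(\lambda)+o(1)\}\big].$$

With $\lambda$ slightly smaller than $\lambda_a$, (2.11) gives $\mathrm P(S_w(W)\le\psi(a)+\epsilon)\ge n^{-\sigma}$ for some $\sigma<1$. By compactness, one $\sigma$ serves for the whole range. Lemma 3 and (2.10) complete the proof. ∎

### 2.3. Intermediate bands

Between the two windows the smallest eigenvalue is negative. Its order of magnitude is unchanged when $l$ is replaced by $n-l$.

**Theorem 2.** *Assume (2.1) and (2.2). Whp, for all $l$ with $m:=\min(l,n-l)\ge n/\log n$,*

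$$-C_1\frac{m\log n}{n}\le\mu_{n,l}<3-\frac{m\log n}{300\,n}.$$

**Proof.** For the lower bound use (2.4). If $l\le n/2$, apply Lemma 2 with $j=0$. If $l>n/2$, note that

$$\hat h_l(\theta)=|P_X(\theta)|^2-2\operatorname{Re}\sum_{k>l}\hat\gamma_ke^{ik\theta},$$

and apply Lemma 2 and (2.3) to the last sum.

For the upper bound, let $b=\lfloor m/2\rfloor$ and $\varphi_k=(1-|k|/b)_+$. Let $q_t=\sqrt{n/(2b)}$ on $[1,b]\cup[l+1,l+b]$ and $q_t=0$ elsewhere. Then

$$w_k=\big(\varphi_k+\tfrac12\varphi_{k-l}+\tfrac12\varphi_{k+l}\big)\mathbf 1_{|k|\le l}.$$

The three triangles have disjoint supports, and banding cuts the outer two at their peaks. We show that the resulting jumps give the matrix $B=(w_{t-s})_{s,t\le n}$ a large negative eigenvalue.

Put $\omega=6\pi/b$. For $1\le t\le b$ let $x_t=q_te^{i\omega t}$ and $x_{l+t}=-ix_t$, and let $x$ vanish elsewhere. Then $|x|^2=n$. For $|k|<b$ we have $\hat\gamma_k(x)=\varphi_ke^{i\omega k}$ and $\hat\gamma_{l+k}(x)=-\frac i2\varphi_ke^{i\omega k}$. Therefore

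$$\frac{x^*Bx}{n}=\sum_k\varphi_k^2\cos\omega k-\frac12\sum_{k\ge0}\varphi_k^2\sin\omega k=b\Big(\frac1{9\pi^2}-\frac1{12\pi}\Big)+O(1)\le-\frac m{140}.$$

So the smallest eigenvalue $\nu_1$ of $B$ is at most $-m/140$.

Let $\nu_j$ be the eigenvalues of $B$, and let $E_j$ be iid standard exponential variables. Since $\operatorname{tr}B=n$, $S_w(W)$ has the law of $1+n^{-1}\sum_j\nu_j(E_j-1)$. The contribution of $j\ge2$ is centered with variance at most $n^{-2}|B|_F^2\le1$. By Cantelli's inequality it is at most $1$ with probability at least $1/2$. Independently, $E_1-1\ge\frac12\log n$ with probability $1/(e\sqrt n)$. Hence

$$\mathrm P\Big(S_w(W)\le2-\frac{m\log n}{280\,n}\Big)\ge n^{-2/3}.$$

Lemma 3 and (2.10) finish the proof. ∎

### 2.4. Wide bands

We first record, as a consequence of Lemma 3, that wide bands never have a spectral gap.

**Corollary 1.** *Under (2.1) and (2.2), $\max_{n/2\le l<n}\mu_{n,l}\to0$ in probability.*

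**Proof.** Let $q$ be constant on its first $b=\lfloor n/2\rfloor$ coordinates and zero elsewhere. Then

$$S_w(W)=\frac1{nb}\sum_{j\in\mathbb Z}|W_{j+1}+\cdots+W_{j+b}|^2\le\frac Cn\max_{j\le n}|W_1+\cdots+W_j|^2.$$

By Donsker's theorem, $\mathrm P(S_w(W)\le\epsilon)$ is bounded away from zero for each $\epsilon>0$. Apply Lemma 3 and (2.10), and note that $\mu_{n,n-1}\ge0$. ∎

A bound on $\rho(\hat\Sigma_{n,l}-\hat\Sigma_n)$ by a small constant therefore does not imply positive definiteness, and we need a relative bound. For $0<r<1$, define the Poisson kernel and the local geometric mean of the periodogram by

$$p_r(\omega)=\frac{1-r^2}{2\pi|1-re^{i\omega}|^2},\qquad \Gamma_r(\theta)=\exp\int_{-\pi}^{\pi}p_r(\omega-\theta)\log|P_X(\omega)|^2\,d\omega.$$

The next lemma is deterministic. It localizes the argument behind Szegő's lower bound for the prediction error (Grenander and Szegő (1958)).

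**Lemma 4.** *For every nonzero $X\in\mathbb R^n$, $0\le l<n$ and $0<r<1$,*

$$\rho\big(\hat\Sigma_n^{-1/2}\hat\Sigma_{n,l}\hat\Sigma_n^{-1/2}-\mathrm I_n\big)\le2\max_\theta\frac{\big|\sum_{k=l+1}^{n-1}\hat\gamma_k\,r^{k-n+1}e^{ik\theta}\big|}{\Gamma_r(\theta)}.\tag{2.14}$$

**Proof.** For $0\ne q\in\mathbb R^n$, consider the polynomial $R(z)=\sum_{|k|<n}\hat\gamma_k(q)z^{n-1-k}$. It satisfies $|R(e^{i\omega})|=|P_q(\omega)|^2$. Extracting its coefficients on the circle of radius $r$ gives

$$\frac1n\,q'(\hat\Sigma_n-\hat\Sigma_{n,l})q=2\sum_{k>l}\hat\gamma_k\hat\gamma_k(q)=\frac1\pi\int_{-\pi}^{\pi}\sum_{k>l}\hat\gamma_k(re^{i\theta})^{k-n+1}R(re^{i\theta})\,d\theta.\tag{2.15}$$

By subharmonicity of $\log|R|$, followed by Jensen's inequality,

$$\Gamma_r(\theta)|R(re^{i\theta})|\le\exp\int p_r(\omega-\theta)\log|P_X(\omega)P_q(\omega)|^2d\omega\le\int p_r(\omega-\theta)|P_X(\omega)P_q(\omega)|^2d\omega.$$

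The integral of the right side over $\theta$ is $\int|P_XP_q|^2d\omega=2\pi\,q'\hat\Sigma_nq/n$. So the modulus of (2.15) is at most $q'\hat\Sigma_nq/n$ times the right side of (2.14). ∎

**Lemma 5.** *Let $r=e^{-(\log n)/n}$. Whp, $\Gamma_r(\theta)\ge c_0h(\theta)$ for all $\theta$, where $c_0>0$ is absolute.*

**Proof.** Write $\log^-x=\max(-\log x,0)$. We use the elementary bounds

$$p_r\le\frac n{2\log n},\qquad |(\log p_r)'|\le\frac{3n}{\log n},\qquad \int_{(\log n)^2/n<|\omega|\le\pi}p_r(\omega)\,d\omega=O\Big(\frac1{\log n}\Big).\tag{2.16}$$

*Step 1: white noise.* We show that, for every $\theta$,

$$\mathrm P\Big(\int p_r(\omega-\theta)\log^-|P_G(\omega)|\,d\omega>C_2\Big)\le n^{-2}.\tag{2.17}$$

The function $\xi=\operatorname{Re}P_G$ is even. So the integral is at most $J=\int_0^\pi\tilde p\log^-|\xi|$, where $\tilde p(\omega)=p_r(\omega-\theta)+p_r(\omega+\theta)$.

Fix $v\in[0,4\pi/n)$ and consider the points $\omega_j=v+4\pi j/n$ in $[0,\pi]$. The covariance matrix of $(\xi(\omega_j))$ has entries $n^{-1}\sum_{t=0}^{n-1}\cos t\omega_j\cos t\omega_k$. In the positive semidefinite order, it dominates the matrix with entries

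$$\frac1{2n}\sum_{|t|<n}\Big(1-\frac{|t|}n\Big)\cos t\omega_j\cos t\omega_k=\frac{\Phi(\omega_j-\omega_k)+\Phi(\omega_j+\omega_k)}{4n},$$

where $\Phi(\omega)=\sin^2(n\omega/2)/\{n\sin^2(\omega/2)\}$. The diagonal entries are at least $1/4$. For $j\ne k$, both arguments are at distance at least $4\pi|j-k|/n$ from $2\pi\mathbb Z$, so each value of $\Phi$ is at most $n/\{16(j-k)^2\}$. The off-diagonal row sums are thus at most $\pi^2/96<1/8$, and the covariance matrix dominates $\mathrm I/8$.

We may therefore write $\xi(\omega_j)=\zeta_j+Z_j/\sqrt8$, where the $Z_j$ are iid $N(0,1)$ and independent of $(\zeta_j)$. As $Z_1$ has a bounded density,

$$\sup_y\mathrm E\exp\big(\tfrac12\log^-|y+Z_1/\sqrt8|\big)\le e^{C_3}.$$

Conditioning on $(\zeta_j)$ and using Jensen's inequality, we get for $0\le s_j\le1/2$,

$$\mathrm E\exp\sum_js_j\log^-|\xi(\omega_j)|\le\exp\Big(2C_3\sum_js_j\Big).$$

Take $s_j=\tilde p(\omega_j)\log n/(2n)$. By (2.16), $s_j\le1/2$ and $\sum s_j\le\log n$. The average over $v$ of $\sum s_j\log^-|\xi(\omega_j)|$ equals $J\log n/(8\pi)$. By convexity, $\mathrm E\exp\{J\log n/(8\pi)\}\le n^{2C_3}$, and (2.17) follows.

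*Step 2: very small values.* Lemma 1 says nothing about $\log|P_X|$ where $|P_X|$ is below the coupling error, so we control that set separately. Put $L=\lceil\sqrt{\log n}\rceil$. We show that whp

$$\max_\theta\int p_r(\omega-\theta)\,(\log^-|P_X(\omega)|)^3\,d\omega\le CL^3.\tag{2.18}$$

At the Fourier frequencies $2\pi j/n\in(0,\pi)$, the values of $|P_G|^2$ are iid standard exponential. The probability that $|P_G|\le e^{-L}$ at $L$ given consecutive ones is at most $e^{-2L^2}\le n^{-2}$. By Lemma 1 and the evenness of $|P_X|$, whp every point is within $4\pi L/n$ of some $\omega_0$ with $|P_X(\omega_0)|\ge e^{-2L}$.

Consider the entire function $F(z)=P_X(\omega_0+8\pi Lz/n)$. The maximum principle and Lemma 1(i) give $|P_X(\omega)|\le e^{n|\operatorname{Im}\omega|}\log n$. Hence $|F|\le e^{CL}$ on $|z|\le8$, while $|F(0)|\ge e^{-2L}$. By Jensen's formula, $F$ has $O(L)$ zeros in $|z|<4$.

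Divide $F$ by the Blaschke product of these zeros in that disc. The quotient has no zeros there and obeys the same upper bound and the same lower bound at the origin. By Harnack's inequality, the logarithm of its modulus is $O(L)$ on $[-1,1]$. For each Blaschke factor, the logarithm of the modulus has $\mathcal L^3[-1,1]$ norm bounded by an absolute constant. Therefore $\int_{-1}^1\big|\log|F(x)|\big|^3dx\le CL^3$.

It follows that the average of $(\log^-|P_X|)^3$ over any arc of length $4\pi L/n$ is $O(L^3)$. On such an arc $p_r$ varies by a bounded factor, and (2.18) follows.

*Step 3: comparison.* Work on the events of Lemma 1(i) and (2.18). Fix $\theta$, and let $G^\theta$ match $Y$ at $\theta$. Let $\mathcal E$ be the set of $\omega\in[\theta-\pi,\theta+\pi]$ such that $|\omega-\theta|>(\log n)^2/n$ or $|P_X(\omega)|<n^{-\eta/2}$.

By (2.16), (2.18) and Markov's inequality, $\int_{\mathcal E}p_r(\omega-\theta)d\omega=O(1/\log n)$. Hölder's inequality then gives

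$$\int_{\mathcal E}p_r(\omega-\theta)\log^-\frac{|P_X(\omega)|}{\sqrt{h(\theta)}}\,d\omega=O\big(L(\log n)^{-2/3}\big)=o(1).$$

Off $\mathcal E$, Lemma 1 gives $\sqrt{h(\theta)}\,|P_G|\le|P_X|+Cn^{-\eta}\le2|P_X|$. By (2.17), outside a further event of probability $2n^{-2}$,

$$\int p_r(\omega-\theta)\log^-\frac{|P_X(\omega)|}{\sqrt{h(\theta)}}\,d\omega\le C_2+1.$$

Take a union bound over $n$ equally spaced values of $\theta$. Between neighboring values, $p_r(\omega-\theta)$ and $h(\theta)$ change by a factor of at most two. So whp the last integral is bounded by an absolute constant for all $\theta$, which proves the lemma. ∎

**Theorem 3.** *Assume (2.1) and (2.2). There are an absolute constant $C_4$ and an $\eta>0$ such that whp, for all $l$ with $n-n/\log n\le l<n$,*

$$\rho\big(\hat\Sigma_n^{-1/2}\hat\Sigma_{n,l}\hat\Sigma_n^{-1/2}-\mathrm I_n\big)\le C_4\frac{(n-l)\log n}{n}+n^{-\eta}.$$

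**Proof.** By Lemma 2 and (2.3), whp, for all such $l$, all $j$ with $l<j<n$ and all $\theta$,

$$\Big|\sum_{k=l+1}^{j}\hat\gamma_ke^{ik\theta}\Big|\le h(\theta)\Big\{2C_0\frac{(n-l)\log n}n+n^{-\eta}\Big\}.$$

Take $r$ as in Lemma 5. For $l<k<n$, the weights $r^{k-n+1}$ decrease in $k$ and lie in $[1,e]$. By summation by parts, the numerator in (2.14) is at most $e$ times the last bound. By Lemma 5, the denominator is at least $c_0h(\theta)$. The factor $h(\theta)$ cancels, and the theorem follows. ∎

## 3. Positive Definiteness and Band Selection

We now combine the three ranges. Let $l_0$ be a fixed integer with $\sum_{|k|>l_0}|\gamma_k|<\min h$. Below $l_0$, even the banded population matrix may be indefinite.

**Theorem 4.** *Assume (2.1) and (2.2), and let $\kappa$ be given by (1.2). There is an absolute constant $c>0$ such that, for every $0<\epsilon<\kappa$, the following hold simultaneously with probability tending to one.*

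(i) *$\hat\Sigma_{n,l}$ is positive definite for all $l_0\le l\le(\kappa-\epsilon)n/\log n$.*

(ii) *$\hat\Sigma_{n,l}$ has a negative eigenvalue for all $(\kappa+\epsilon)n/\log n\le l\le n-900n/\log n$.*

(iii) *$\hat\Sigma_{n,l}$ is positive definite for all $n-cn/\log n\le l<n$.*

**Proof.** For $l_0\le l\le\log n$, Lemma 2 gives whp

$$\min_\theta\hat h_l(\theta)\ge\min h-\sum_{|k|>l_0}|\gamma_k|-o(1)>0.$$

Theorem 1 with $A=900$ covers $\log n\le l\le900n/\log n$, because $\psi$ is strictly decreasing and vanishes at $\kappa$. Theorem 2 gives the rest of (ii). Theorem 3 gives (iii) with $c=\min\{1,1/(2C_4)\}$. ∎

In particular, the proportion of band parameters that give a positive definite matrix is of exact order $1/\log n$.

The descent rule in Section 4.1 of Wu and Pourahmadi (2009) starts from a preliminary band $\tilde l$ and returns $l^*=\max\{l\in\mathcal K_n:l\le\tilde l\}$. Since Theorem 4 holds simultaneously in $l$, we can describe its output however $\tilde l$ depends on the data.

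**Corollary 2.** *Assume (2.1) and (2.2). If whp $\tilde l$ lies in range (i) or (iii) of Theorem 4, then $l^*=\tilde l$ whp. If whp $\tilde l$ lies in range (ii), then*

$$\frac{l^*\log n}{n}\to\kappa\qquad\text{and}\qquad\rho(\hat\Sigma_{n,l^*}^{-1})\to\infty\qquad\text{in probability}.$$

**Proof.** The statements about $l^*$ follow from Theorem 4 with $\epsilon$ arbitrarily small. In the second case, Theorem 1 gives $0<\mu_{n,l^*}\to\psi(\kappa)=0$ in probability. The smallest eigenvalue of $\hat\Sigma_{n,l^*}$ is at most $\mu_{n,l^*}\max h$, which proves the last claim. ∎

Started from $\tilde l=\lfloor n/4\rfloor$, for example, the rule stops near $0.44\,n/\log n$ for every process in the class. To first order, the selected band then carries no information about the dependence in the data, and the inverse of the selected matrix is inconsistent.

Theorem 4 determines the width of the second window only up to constant factors. We have not shown that the return of positive definiteness has a sharp threshold $n-l\sim\kappa'n/\log n$. The existence and value of such a constant $\kappa'$ are left open.
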